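# Exact duality with dimension-free complexity for optimization over nice semialgebraic cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal K$ be a proper, nice, semialgebraic cone with a logarithmically homogeneous self-concordant barrier of parameter $\vartheta$. We show that linear optimization over $\mathcal K$ has an exact dual of Ramana type, over a closed cone independent of the data, with barrier parameter at most $123\vartheta^4$. The bound involves neither the dimension of $\mathcal K$ nor the polynomials describing it, and it covers every proper hyperbolicity cone. The main step is an analogue of the Siegel cone over an arbitrary proper semialgebraic cone. This step is an existence proof and does not bound the cost of evaluating the barrier. If $\mathcal K^*$ is a hyperbolicity cone, the parameter drops to $O(\vartheta^2)$. Already for semidefinite optimization, that order cannot be improved by any dual that combines a fixed closed convex constraint with linear consequences of the primal equations.

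**Keywords** Ramana dual · exact duality · self-concordant barrier · Siegel cone · semialgebraic cone · hyperbolic optimization

## 1 Introduction

### 1.1 Historical background

Without a constraint qualification, the Lagrange dual of a conic problem may have a gap or an unattained optimum. Ramana [17] removed both defects for semidefinite optimization. His dual encodes the facial reduction algorithm of Borwein and Wolkowicz [2], as shown in [18]. Pataki [14] extended the construction to nice cones, subject to finding a conic description of the tangent spaces of the dual cone.

Pólik and Terlaky [16] found such a description for symmetric cones, and they measured the resulting dual by its barrier parameter. Each level of their dual is a Siegel cone, so a cone of rank $r$ has an exact dual with parameter $r+L(r+1)$, where $L\le r$. They expected an extension to homogeneous cones but doubted that one could go further, because other cones have no known Schur complement of low complexity. They also asked how small the complexity of an exact dual can be.

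Later exact duals include those of Klep and Schweighofer [8] for semidefinite optimization and of Hu [7] for second order cones. Liu and Pataki [9] treat all closed convex cones, but the cone in their dual is not closed, so no barrier describes it. Reduction to the semidefinite case is not generally available: according to the preprint [13], even a hyperbolicity cone need not have a semidefinite lift.

We prove that symmetry is not needed. Every proper semialgebraic cone with parameter $\vartheta$ has a Siegel-type extension with parameter $O(\vartheta^3)$ that describes its tangent spaces (Theorem 4.1). For nice cones this gives an exact dual with parameter $O(\vartheta^4)$ (Theorem 4.2). The universal barrier of [12] would only give a bound in terms of the dimension, which can be arbitrarily large for fixed $\vartheta$. We also prove a quadratic lower bound for a class of duals that need not be based on facial reduction (Theorem 4.3).

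Several ingredients are classical. Compatibility of a function with a domain comes from Nesterov and Nemirovskii [12, §5.1]. Dualizing a cone of convex functions by measures is the method of Choquet theory [15]. We also use logarithmic cutoffs and a gliding hump argument. Chains of faces were used as an obstruction to conic representations by Saunderson [19].

### 1.2 Notations

A cone is *proper* if it is closed, convex, pointed and solid. Throughout, $\mathcal K\subset\mathbb R^n$ is proper, $n\ge2$, and $\mathcal K^*$ is its dual. Faces are nonempty. We write $\operatorname{ri}$ and $\operatorname{rbd}$ for the relative interior and relative boundary, and $|\cdot|$ for the Euclidean norm. Symmetric matrices carry the trace inner product and the semidefinite order $\succeq$. The $j$th derivative of $f$ at $u$ in direction $h$ is $D^jf(u)[h]$.

### 1.3 The structure of the paper

Section 2 reviews barriers and the extended dual. Section 3 proves the approximation theorem on which the construction rests. Section 4 contains the main results. We discuss hyperbolicity cones and homogeneous cones in §5, and open questions in §6.

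## 2 Barriers and facial reduction

### 2.1 Foundations

The primal problem is
$$\sup\{b^Ty:\ A^Ty+s=c,\ s\in\mathcal K\}.\tag{P}$$

A *$\vartheta$-barrier* for a closed convex set $\mathcal C$ is a self-concordant barrier $F$ on $\operatorname{ri}\mathcal C$ with parameter $\vartheta\ge1$. Put $\|h\|_u^2=D^2F(u)[h]$. By definition, $|D^3F(u)[h]|\le2\|h\|_u^3$ and $DF(u)[h]^2\le\vartheta\|h\|_u^2$. We use the following facts from [11, §§4.1–4.2], where $u\in\operatorname{ri}\mathcal C$ and $w\in\mathcal C$.

* **(B1)** If $\|h\|_u=\rho<1$, then $u+h\in\operatorname{ri}\mathcal C$, and the norms at $u$ and $u+h$ agree within the factor $1/(1-\rho)$.
* **(B2)** $DF(u)[w-u]\le\vartheta$.
* **(B3)** If $u\pm h\in\mathcal C$, then $\|h\|_u\le\vartheta+2\sqrt\vartheta\le3\vartheta$.
* **(B4)** $F(u+\pi(w-u))\le F(u)-\vartheta\log(1-\pi)$ for $0\le\pi<1$.

We say that a cone has *complexity at most $\vartheta$* if it has a logarithmically homogeneous $\vartheta$-barrier. This property passes to the dual cone [12, §2.4].

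**Definition 2.1 (Regular barrier)** A barrier $G$ for $\mathcal C$ is *$\gamma$-regular* if $|D^3G(u)[h]|\le\gamma D^2G(u)[h]$ whenever $u\in\operatorname{ri}\mathcal C$ and $u\pm h\in\mathcal C$.

By (B3), every $\vartheta$-barrier is $6\vartheta$-regular. The next lemma adapts the standard lower bound for a polyhedral corner [12, §2.3].

**Lemma 2.1 (Chains of faces)** *If $\mathcal C$ has a $\vartheta$-barrier and faces $\mathcal F_0\supsetneq\dots\supsetneq\mathcal F_R$, then $R\le\vartheta$.*

*Proof* We may take $\mathcal F_0=\mathcal C$. Choose $x_i\in\operatorname{ri}\mathcal F_i$ and translate so that $x_R=0$. Fix $\eta>0$ and a large $\Lambda$. We choose $p_i=\varepsilon_ix_i$, with $0<\varepsilon_i\le1/(R\Lambda)$, in the order $i=R-1,\dots,0$.

The point $\sum_{l>i}p_l-\eta p_i$ is outside $\mathcal C$. Otherwise a proper convex combination of it with $x_i$ would lie in $\mathcal F_{i+1}$, forcing $x_i\in\mathcal F_{i+1}$. Since $\mathcal C$ is closed, the later choices can be made so small that $x=\sum p_l$ satisfies $x-(1+\eta)p_i\notin\mathcal C$ for every $i$.

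We have $x\in\operatorname{ri}\mathcal C$ and $x+(\Lambda-1)p_i\in\mathcal C$. For $g(t)=F(x+tp_i)$, (B1) gives $g''(t)\ge(1+\eta+t)^{-2}$, and (B2) gives $g'(\Lambda/2)\le\vartheta/(\Lambda/2-1)$. Hence $-g'(0)\ge(1+\eta)^{-1}-O(1/\Lambda)$. Summing over $i$ gives
$$\vartheta\ge DF(x)[-x]\ge R/(1+\eta)-O(1/\Lambda).$$
Let $\Lambda\to\infty$ and $\eta\to0$. □

### 2.2 Tangent spaces and the extended dual

The cone $\mathcal K$ is *nice* if $\mathcal F^*=\mathcal K^*+\mathcal F^\perp$ for every face $\mathcal F$. The tangent space of $\mathcal K^*$ at $u$ is
$$\tan(u)=(\mathcal K\cap u^\perp)^\perp .$$
It depends only on the smallest face containing $u$, and it increases with that face.

**Definition 2.2 (Tangent lift)** A *tangent lift* is a closed convex cone $\mathcal S$ of triples $(u,v,t)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^p$ whose projection to $(u,v)$ is $\{(u,v):u\in\mathcal K^*,\ v\in\tan(u)\}$.

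Let $L$ be the number of strict inclusions in a longest chain of faces of $\mathcal K$. A tangent lift defines the problem
$$
\begin{aligned}
\inf\ &\langle c,u^{L+1}+v^{L+1}\rangle\\
&A(u^{L+1}+v^{L+1})=b,\\
&A(u^i+v^i)=0,\quad\langle c,u^i+v^i\rangle=0,&&i=1,\dots,L,\\
&(u^i,v^{i+1},t^i)\in\mathcal S,&&i=1,\dots,L,\\
&v^1=0,\quad u^{L+1}\in\mathcal K^*.
\end{aligned}\tag{ED}
$$
A dual is *exact* if, whenever (P) is feasible, it has the same value as (P) and attains that value when it is finite. The following result is essentially Pataki's [14].

**Proposition 2.1 (Extended dual)** *If $\mathcal K$ is nice, then* (ED) *is exact. Moreover,* (P) *is infeasible if and only if* (ED) *with $b=0$ has a feasible point of value $-1$.*

*Proof* Let $s$ be a feasible slack. If $i\le L$ and $\langle v^i,s\rangle=0$, then $\langle u^i,s\rangle=0$, and so $\langle v^{i+1},s\rangle=0$. By induction $\langle u^{L+1}+v^{L+1},s\rangle\ge0$, which is weak duality.

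For the converse, put $u^0=0$ and $\mathcal F_i=\mathcal K\cap(u^i)^\perp$. Choose $w\in\mathcal F_i^*\setminus\mathcal F_i^\perp$ with $Aw=0$ and $\langle c,w\rangle=0$, or take $w=0$ if there is no such vector. Write $w=a+z$ with $a\in\mathcal K^*$ and $z\in\mathcal F_i^\perp$. Set $u^{i+1}=u^i+a$ and $v^{i+1}=z-u^i\in\tan(u^i)$. Then $\mathcal F_{i+1}=\mathcal F_i\cap w^\perp$. After $L$ steps no reducing vector remains, and $\mathcal F_L$ contains all feasible slacks.

If $c+\operatorname{range}A^T$ meets $\operatorname{ri}\mathcal F_L$, then (P) is feasible and its Lagrange dual over $\mathcal F_L^*$ is exact. Otherwise proper separation gives $x\in\mathcal F_L^*$ with $Ax=0$ and $\langle c,x\rangle\le0$. Equality would make $x$ a reducing vector, so $\langle c,x\rangle<0$ and (P) is infeasible. In both cases, the identity $\mathcal F_L^*=\mathcal K^*+\tan(u^L)$ supplies the last two variables. □

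It remains to find a tangent lift of low complexity.

## 3 The geometry of semialgebraic cones

In this section $\mathcal K$ is semialgebraic, but it need not be nice. Fix $e\in\operatorname{int}\mathcal K$ and let
$$\mathcal D=\{u\in\mathcal K^*:\langle e,u\rangle=1\}.$$
We regard $\mathcal D$ as a convex body in its affine hull, with coordinates centred at an interior point. Let $P(u)$ be the orthogonal projector of $\mathbb R^n$ onto $\tan(u)$.

Let $G$ be a $\gamma$-regular $\nu$-barrier for $\mathcal D$. For $T\ge1$ put
$$G_T(u)=G((1-e^{-T})u),\qquad\|h\|_T^2=D^2G_T(u)[h].$$
Then $G_T$ is a $\gamma$-regular $\nu$-barrier for $\mathcal D_T=(1-e^{-T})^{-1}\mathcal D$, whose interior contains $\mathcal D$. By (B4) and convexity, $|G_T|\le CT$ on $\mathcal D$. Constants $C$ in this section may depend on $\mathcal D$ and $G$. They will not enter the complexity bounds.

### 3.1 Families of faces

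By semialgebraic choice [4, Ch. 6], there is a semialgebraic set containing exactly one relative interior point of each face of $\mathcal D$. Use it to parametrize the faces. Apply Hardt's triviality theorem [1, Theorem 9.3.2] to the faces together with their relative boundaries, and refine by a cell decomposition.

This divides the faces into finitely many semialgebraic *families* $(\Gamma_s)_{s\in\mathbb R^m}$, where $m\ge0$ depends on the family. Each face occurs once. Within a family:

* the dimension of $\Gamma_s$ is constant;
* $\Gamma_s$ and $\operatorname{rbd}\Gamma_s$ vary continuously in the Hausdorff sense;
* the chosen point $c(s)\in\operatorname{ri}\Gamma_s$ and the projector $P(c(s))$ are continuous in $s$.

For a set $Q$ of parameters in one family, define
$$Z(Q)=\bigcup_{s\in Q}\Gamma_s,\qquad Z'(Q)=\bigcup_{s\in Q}\operatorname{rbd}\Gamma_s,\qquad U(Q)=\bigcup_{s\in Q}\operatorname{ri}\Gamma_s.$$
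Since the dimension is constant, $U(Q)=Z(Q)\setminus Z'(Q)$.

Call $Q$ *admissible* if it is a closed cube or a shell $\{a\le|s|\le a'\}$. For admissible $Q$, both $Z(Q)$ and $Z'(Q)$ are compact unions of faces. Together, all these sets form a semialgebraic family $\mathcal Z$.

### 3.2 Cutoff functions

**Lemma 3.1 (Slow cutoffs)** *There is a constant $C$ with the following property. For every $Z\in\mathcal Z$ and all $T\ge T_Z$, there is a smooth $\chi_T:\mathcal D\to[0,1]$ that equals $1$ near $Z$ and satisfies*
$$|D^j\chi_T(u)[h]|\le\frac CT\|h\|_T^j,\qquad j=1,2,3.\tag{3.1}$$
*Every neighbourhood of $Z$ contains $\operatorname{supp}\chi_T$ for all large $T$.*

*Proof* The cases $Z=\emptyset$ and $Z=\mathcal D$ are trivial. Otherwise, let $\psi$ be the least concave majorant of $\operatorname{dist}(\cdot,Z)$ on $\mathcal D$. By Carathéodory's theorem, $\psi$ is upper semicontinuous and is semialgebraic jointly in $u$ and the parameters of $Z$. It is positive in the interior. It vanishes on $Z$, because $Z$ is a union of faces.

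Thus $\sup_{z\in Z}\psi((1-\tau)z)\to0$ as $\tau\downarrow0$. The graphs of these functions of $\tau$ lie on algebraic curves of degree bounded independently of $Z$. Hence there is $\alpha>0$, independent of $Z$, such that the supremum is at most $\tau^\alpha$ for $\tau\le\tau_Z$.

Let $d_T$ be the Riemannian distance to $Z$ in the metric $\|\cdot\|_T$ on $\operatorname{int}\mathcal D_T$. By (B1), the logarithm of a positive concave function is $1$-Lipschitz in this metric. Applying this to $\psi((1-e^{-T})u)$ gives
$$d_T(u)\ge\alpha T+\log\bigl(\tfrac12\operatorname{dist}(u,Z)\bigr),\qquad u\in\mathcal D.\tag{3.2}$$

Take a maximal $1/10$-separated net in the same metric, and a partition of unity made from a fixed bump function on the Dikin ellipsoids of radius $1/2$ at the net points. By (B1) and volume comparison, the overlap and the derivatives in the local norm are bounded in terms of $n$ alone. Interpolating the values of $d_T$ at the net points gives a smooth $\tilde d_T$ with $|\tilde d_T-d_T|\le1$ and $|D^j\tilde d_T[h]|\le C\|h\|_T^j$.

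Set $\chi_T=\chi(\tilde d_T/(\alpha T))$, where $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,1/8]$ and vanishes on $[1/4,\infty)$. Then (3.1) holds, and (3.2) gives the statement about supports. □

### 3.3 Concave matrix polynomials

Consider the compact sets
$$\Sigma=\{(u,\theta,\ell):|\theta|=1,\ \ell\in\mathbb R,\ u\pm\ell\theta\in\mathcal D\},$$
$$\mathcal I=\{(u,x)\in\mathcal D\times\mathcal K:|x|=1,\ \langle u,x\rangle=0\}.$$
For a scalar or matrix function $f$ of class $C^3$ near $\mathcal D$, put
$$\mathcal Lf(u,\theta,\ell)=(\gamma+1)D^2f(u)[\theta]+\ell D^3f(u)[\theta].$$
The inequality $\mathcal Lf\preceq0$ on $\Sigma$ says that $f$ is concave and that
$$\pm D^3f(u)[h]\preceq-(\gamma+1)D^2f(u)[h]\quad\text{whenever }u\pm h\in\mathcal D.$$
Regularity and (B3) give
$$\mathcal LG_T\ge\|\theta\|_T^2,\qquad|\ell|\,\|\theta\|_T\le3\nu\qquad\text{on }\Sigma.\tag{3.3}$$

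**Theorem 3.1 (Approximation)** *Let $\mathcal A$ be a compact subset of $\{(u,v):u\in\mathcal D,\ v\in\tan(u)\}$ containing $\mathcal D\times\{0\}$, and let $\varepsilon>0$. There is a polynomial map $M$ from $\mathcal D$ to the symmetric $n\times n$ matrices such that*
$$\mathcal LM\prec0\ \text{on }\Sigma,\qquad M(u)\succ vv^T\ \text{on }\mathcal A,\qquad x^TM(u)x<\varepsilon\ \text{on }\mathcal I.$$

*Proof* Suppose not. The triples $(-\mathcal LM,\ M-vv^T,\ \varepsilon-x^TMx)$ form an affine space of continuous functions that misses the open cone of strictly positive triples. The Hahn–Banach and Riesz theorems give finite measures $Y$ on $\Sigma$, $W$ on $\mathcal A$ and $\mu$ on $\mathcal I$, not all zero. Here $Y$ and $W$ have positive semidefinite values, $\mu\ge0$, and
$$-\int\langle\mathcal LM,dY\rangle+\int\langle M,dW\rangle-\int x^TMx\,d\mu=0\quad\text{for all }M,\tag{3.4}$$
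$$\int\langle vv^T,dW\rangle\ge\varepsilon\mu(\mathcal I).\tag{3.5}$$
By density, (3.4) holds for all $M$ of class $C^3$. If $\mu=0$, then $M=I$ gives $W=0$, and $M=|u|^2I$ gives $Y=0$. So $\mu\ne0$. We will prove that
$$\langle P(u),dY\rangle=0\quad\text{and}\quad\langle P(u),dW\rangle=0.\tag{3.6}$$
Since $vv^T\preceq|v|^2P(u)$ on $\mathcal A$, this contradicts (3.5).

Write $Y=\hat Y\omega$, where $\omega=\operatorname{tr}Y$, $\hat Y\succeq0$ and $\operatorname{tr}\hat Y=1$. Integration over a subset of $\mathcal D$ means that $u$ is restricted to that subset. From now on constants may also depend on the three measures.

*Step 1: an energy bound.* Define the measures $E_T=T^{-1}\|\theta\|_T^2\,\omega$. Taking $M=G_TI$ in (3.4) and using (3.3) gives
$$E_T(\mathcal D)\le C\qquad(T\ge1).\tag{3.7}$$

Suppose that $\theta$ is not parallel to the smallest face containing $u$. For one choice of sign, $u\pm t\theta\notin\mathcal D$ for all $t>0$. By semialgebraicity, the distance from this point to $\mathcal D$ is at least a power of $t$ for small $t$. By (B1), $\|\theta\|_T$ then grows exponentially in $T$. Fatou's lemma and (3.7) show that, $\omega$-almost everywhere, $\theta$ is parallel to the face of $u$.

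*Step 2: localization.* For a cutoff $\chi_T$ and a fixed $C^3$ function $g$, the product rule, (3.1) and (3.3) give
$$|\mathcal L(\chi_Tg)-\chi_T\mathcal Lg|\le\frac CT|g|\,\|\theta\|_T^2+\frac{C_g}T\|\theta\|_T.\tag{3.8}$$
The left side vanishes wherever $\chi_T$ is locally constant. By (3.7), the $\omega$-integral of the last term is $O(T^{-1/2})$.

Let $Q_1,\dots,Q_J$ be disjoint admissible sets in one family, with associated sets $Z_j,Z_j',U_j$. Let $\chi_{jT}$ and $\chi'_{jS}$ be cutoffs for $Z_j$ and $Z'_j$. Given $C^3$ functions $\varphi_j$ and constant orthogonal projectors $P_j$, substitute
$$M=\sum_j\chi_{jT}(1-\chi'_{jS})\varphi_jP_j$$
in (3.4). Let $T\to\infty$ and then $S\to\infty$, using (3.8) and dominated convergence each time. We obtain
$$
\begin{aligned}
\sum_j\int_{U_j}\Bigl(-\mathcal L\varphi_j\langle P_j,dY\rangle+\varphi_j\langle P_j,dW\rangle&-\varphi_j|P_jx|^2d\mu\Bigr)\\
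&\le C\limsup_{S\to\infty}\Bigl(a_S+\limsup_{T\to\infty}b_{S,T}\Bigr),
\end{aligned}\tag{3.9}
$$
where
$$a_S=\sum_j\int_{U_j\cap\operatorname{supp}\chi'_{jS}}|\varphi_j|\,dE_S,\qquad b_{S,T}=\sum_j\int_{N_j}|\varphi_j|\langle P_j,\hat Y\rangle\,dE_T,$$
and $N_j=\operatorname{supp}\chi_{jT}\cap\operatorname{supp}(1-\chi'_{jS})$. The constant in (3.9) is independent of $J$, $Q_j$, $\varphi_j$ and $P_j$.

For fixed $S$, the set $N_j$ eventually lies in any given neighbourhood of the compact set
$$K_j=Z_j\cap\operatorname{supp}(1-\chi'_{jS})\subset U_j.$$
In particular, the sets $N_j$ are disjoint for large $T$.

*Step 3: the energy does not escape within a family.* Take $P_j=I$ and $\varphi_j=-G_{T_j}/T_j$, with arbitrary $T_j\ge1$. These functions are uniformly bounded. By disjointness, (3.3), (3.7) and (3.9),
$$\sum_jE_{T_j}(U_j)\le C,\tag{3.10}$$
where $C$ is independent of $J$, $Q_j$ and $T_j$.

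Let $\Omega_a$ be the union, over all families, of the sets $U(\{|s|\le a\})$. Then
$$\lim_{a\to\infty}\ \sup_{T\ge1}E_T(\mathcal D\setminus\Omega_a)=0.\tag{3.11}$$
Indeed, if this failed, one family would contain infinitely many disjoint shells $Q_j$ with $E_{T_j}(U(Q_j))$ bounded away from zero for suitable $T_j$. That contradicts (3.10).

*Step 4: descending induction on the dimension of the face.* Assume that (3.6) holds on the relative interiors of all faces of dimension greater than $k$. For $k=\dim\mathcal D$ the assumption is empty. Fix a family of dimension $k$.

We first claim that, if $\|P(u)-P_j\|\le\eta$ on $U_j$ for every $j$, then
$$\limsup_{T\to\infty}b_{S,T}\le C\eta\max_j\max_{\mathcal D}|\varphi_j|.\tag{3.12}$$
By (3.11), it suffices to bound the contribution of $\Omega_a$ for each fixed $a$. There are three kinds of families.

* For another family of dimension at most $k$, the compact set $Z(\{|s|\le a\})$ misses $K_j$. Its contribution is eventually zero.
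* For the given family, $K_j$ has positive distance from $Z'(\{|s|\le a\})$. By Step 1 and (B3), $\|\theta\|_T$ is bounded almost everywhere on the relevant part of $N_j$. The contribution is $O(1/T)$.
* For a family of higher dimension, suppose that $u_i\in\operatorname{ri}\Gamma_{s_i}$, $s_i\to s$ and $u_i\to u\in K_j$. Then $u\in\Gamma_s$, so $P(u)\preceq P(c(s))=\lim P(u_i)$. By compactness, $P_j\preceq P(\cdot)+(\eta+o(1))I$ on the relevant part of $N_j$. The induction hypothesis gives $\langle P_j,\hat Y\rangle\le\eta+o(1)$ almost everywhere on that part.

Together with (3.7), this proves (3.12).

Fix a bounded open cube $Q$ of parameters and $T_0\ge1$, and define
$$f(s,u)=\exp\bigl(-\delta\,[G_{T_0}(u)-G_{T_0}(c(s))]\bigr).$$
On $\Sigma$ we have $|\ell\,DG_{T_0}[\theta]|\le\nu$ by (B2). Differentiating in $u$ gives
$$-\mathcal Lf\ge\delta f\|\theta\|_{T_0}^2\bigl(1-\delta\nu(\gamma+4)-\delta^2\nu^2\bigr)\ge\tfrac\delta2f\|\theta\|_{T_0}^2$$
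for a sufficiently small $\delta>0$ that is independent of $T_0$.

Choose finitely many disjoint closed cubes $Q_j\subset Q$, with centres $s_j$. Apply (3.9) with $\varphi_j=f(s_j,\cdot)$ and $P_j=P(c(s_j))$. Now refine the cubes so that their diameters, and the $(\omega+\operatorname{tr}W)$-mass of the uncovered part of $U(Q)$, tend to zero. Slightly shrunken cells of grids with null boundaries will do.

The $\mu$-term tends to zero, because $P(u)x=0$ on $\mathcal I$. The bound (3.12) tends to zero as well. The term $a_S$ involves only points approaching $Z'_j$. Writing $s(u)$ for the parameter of the face of $u$, we get
$$
\begin{aligned}
\int_{U(Q)}f(s(u),u)\Bigl(\tfrac\delta2\|\theta\|_{T_0}^2\langle P(u),dY\rangle&+\langle P(u),dW\rangle\Bigr)\\
&\le C\sup_{s\in\bar Q,\ u\in\operatorname{rbd}\Gamma_s}f(s,u).
\end{aligned}\tag{3.13}
$$
Here $C$ is independent of $T_0$, and the supremum is zero if $k=0$.

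Finally let $T_0\to\infty$. For each $u\in U(Q)$, (B4) bounds $f(s(u),u)$ below by a positive number independent of $T_0$. By (B1), $\|\theta\|_{T_0}$ is bounded below too.

The right side of (3.13), however, tends to zero. To see this, take $s\in\bar Q$ and $u\in\operatorname{rbd}\Gamma_s$. Put $h=u-c(s)$ and $g(t)=G_{T_0}(c(s)+th)$. By compactness, there is a uniform $\rho>0$ with $c(s)-\rho h\in\mathcal D$, so $g'(0)\ge-\nu/\rho$. For any $\eta>0$, the points $c(s)+(1+\eta)h$ form a compact set disjoint from $\mathcal D$, and hence from $\mathcal D_{T_0}$ for large $T_0$. Then (B1) gives
$$g(1)-g(0)\ge-\frac\nu\rho+\int_0^1\frac{1-t}{(1+\eta-t)^2}\,dt.$$
The integral is arbitrarily large for small $\eta$, as required.

Thus (3.6) holds on $U(Q)$. Since $Q$ and the family were arbitrary, the induction is complete. □

## 4 An exact duality theory for nice semialgebraic cones

### 4.1 A Siegel-type cone

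The following lemma is a case of the barrier calculus of [12, §5.1]. We include a proof to fix the constant.

**Lemma 4.1 (Epigraphs)** *Let $F$ be a logarithmically homogeneous $\vartheta$-barrier for $\mathcal K^*$. Let $q\ge0$ be a convex $C^3$ function on $\operatorname{int}\mathcal K^*\times\mathbb R^p$ that is homogeneous of degree one. Suppose that $\beta\ge1$ and*
$$|D^3q(u,v)[(h,w)]|\le3\beta D^2q(u,v)[(h,w)]\quad\text{whenever }u\pm h\in\mathcal K^*.$$
*Then $\Psi=-\log(t-q(u,v))+\beta^2F(u)$ is a logarithmically homogeneous $(\beta^2\vartheta+1)$-barrier for the closure of the epigraph of $q$.*

*Proof* Homogeneity and divergence at the boundary are clear. Along a line, put $a=|(t-q)'|/(t-q)$, $b=q''/(t-q)$ and $c=\beta\|h\|_u$. Then $\Psi''=a^2+b+c^2$. By (B1),
$$|\Psi'''|\le2a^3+3ab+3bc+2c^3.$$
If $\Psi''=1$, the right side equals $(a+c)(3-(a+c)^2)$, which is at most $2$. □

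**Theorem 4.1 (Siegel-type extension)** *Let $\mathcal K$ be a proper semialgebraic cone of complexity at most $\vartheta$. Suppose that $\mathcal K^*$ has a $\gamma$-regular barrier, of any parameter; $\gamma=6\vartheta$ is always possible. Then there is a positive definite matrix function $H$ on $\operatorname{int}\mathcal K^*$ such that*
$$\mathcal S=\operatorname{cl}\{(u,v,t):u\in\operatorname{int}\mathcal K^*,\ t\ge v^TH(u)v\}$$
*is a tangent lift of complexity at most $(\gamma+5)^2\vartheta+1$.*

*Proof* The set of tangent pairs over $\mathcal D$ is semialgebraic. It is therefore an increasing union of compact sets $\mathcal A_i\supset\mathcal D\times\{0\}$. We arrange that each compact subset of $\operatorname{ri}\mathcal D\times\mathbb R^n$ lies in some $\mathcal A_i$.

Let $M_i$ be given by Theorem 3.1 for $\mathcal A_i$ and $\varepsilon=4^{-i}$. Extend it to $\mathcal K^*\setminus\{0\}$ by homogeneity of degree one. The extension is concave and positive definite. Define
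$$q_i(u,v)=v^TM_i(u)^{-1}v,\qquad H(u)=\sum_{i\ge1}2^{-i}M_i(u)^{-1},\qquad q=\sum_{i\ge1}2^{-i}q_i.$$

*Derivatives of $M_i$.* Fix $i$, an interior point $u$ and a direction $h$ with $u\pm h\in\mathcal K^*$. Write $M(t)=M_i(u+th)$ and $\kappa=2\gamma+5$. We claim that, at $t=0$,
$$\pm M'\preceq M,\qquad\pm M'''\preceq-\kappa M'',\qquad0\preceq-M''\preceq(\kappa+2)M.\tag{4.1}$$
The first inequality follows from concavity and positivity.

For the second, normalize $\langle e,u\rangle=1$, and put $a=\langle e,h\rangle\in[-1,1]$ and $\bar h=h-au$. Then $u\pm\bar h/2\in\mathcal D$. With $\bar M(t)=M_i(u+t\bar h)$ we have
$$M(t)=(1+at)\bar M\bigl(t/(1+at)\bigr).$$
Thus $M''=\bar M''$ and $M'''=\bar M'''-3a\bar M''$ at zero. Since $\pm\bar M'''\preceq-2(\gamma+1)\bar M''$, the second inequality follows.

For the third, let $m(t)=z^TM(t)z$. Applying the second inequality at $u+th$ in direction $(1-|t|)h$ and integrating gives $-m''(t)\ge-m''(0)(1-|t|)^\kappa$. Therefore
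$$2m(0)\ge\int_{-1}^1(1-|t|)(-m''(t))\,dt\ge\frac{-2m''(0)}{\kappa+2}.$$

*Derivatives of $q_i$.* Along the line $(u+th,v+tw)$, put $z(t)=M(t)^{-1}(v+tw)$. Differentiation gives
$$q_i''=2z'^TMz'-z^TM''z,$$
$$q_i'''=-6z'^TM'z'-6z'^TM''z-z^TM'''z.$$
Hence $q_i$ is convex. By (4.1) and the Cauchy–Schwarz inequality for $-M''$,
$$|q_i'''|\le(3\kappa+12)\,z'^TMz'-(\kappa+3)\,z^TM''z\le3(\gamma+5)\,q_i''.\tag{4.2}$$

By the choice of $\mathcal A_i$, the matrices $M_i^{-1}$ are bounded uniformly in $i$ on compact subsets of the interior. By (4.1) and polarization, so are their first three derivatives. The series for $H$ therefore converges locally in $C^3$, and $q$ satisfies (4.2). Lemma 4.1 gives the complexity bound.

*The projection of $\mathcal S$.* Let $u\ne0$ and $v\in\tan(u)$. After scaling, $(u,v)\in\mathcal A_i$ for all large $i$. Then $q_i(u,v)\le1$ for all large $i$, so $q(u,v)<\infty$. Sublinearity gives $q(u+u',v)\le q(u,v)$ for interior $u'$. Letting $u'\to0$ shows that $(u,v,q(u,v))\in\mathcal S$. The only tangent pair with $u=0$ is $(0,0)$, which also lifts.

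Conversely, let $(u,v,t)\in\mathcal S$. If $u=0$, then $v=0$, because $q_1(u',v')$ is bounded below by a positive multiple of $|v'|^2/\langle e,u'\rangle$. Otherwise scale so that $u\in\mathcal D$. By continuity, $q_i(u,v)\le2^it$ for every $i$. For each $(u,x)\in\mathcal I$,
$$\langle x,v\rangle^2\le\bigl(x^TM_i(u)x\bigr)\,q_i(u,v)\le2^{-i}t\longrightarrow0.$$
Hence $v\in\tan(u)$. □

### 4.2 Complexity of the dual problem

**Theorem 4.2 (Dimension-free exact duality)** *Let $\mathcal K$ be a proper, nice, semialgebraic cone of complexity at most $\vartheta$. There is a closed convex cone $\mathcal S\subset\mathbb R^{2n+1}$, independent of $A,b,c$, for which* (ED) *is an exact dual and yields the theorem of the alternative in Proposition 2.1. The cone $\mathcal S^L\times\mathcal K^*$ of this dual has complexity at most*
$$\vartheta+L\bigl((6\vartheta+5)^2\vartheta+1\bigr)\le123\,\vartheta^4.$$
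*If $\mathcal K^*$ has a $\gamma$-regular barrier, then $6\vartheta+5$ may be replaced by $\gamma+5$.*

*Proof* Combine Proposition 2.1 with Theorem 4.1. Barrier parameters add over products, and $L\le\vartheta$ by Lemma 2.1. □

A lower bound requires some restriction on the dual. Otherwise one could first solve for the minimal face and then take the Lagrange dual. We allow any convex constraint that is independent of the data, together with any number of linear consequences of the primal equations.

**Definition 4.1 (Dual scheme)** A *dual scheme* consists of a closed convex set $\mathcal C$ in a finite-dimensional space, and affine maps $f,x_i,\tau_i,\sigma_i$ for $i=1,\dots,k$. All are independent of $A,b,c$ and of the number of rows of $A$. The maps $x_i$ take values in the space of $s$, and the others are scalar. The scheme assigns to (P) the dual
$$\inf\{f(\xi):\ \xi\in\mathcal C,\ \ Ax_i(\xi)=\tau_i(\xi)b,\ \ \langle c,x_i(\xi)\rangle=\sigma_i(\xi),\ \ i=1,\dots,k\}.$$

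Problem (ED) has this form. So do the duals of [16, 17], with the number of levels fixed at its maximum.

**Theorem 4.3 (Quadratic lower bound)** *Let $\mathcal K$ be the cone of positive semidefinite matrices of order $r\ge3$. If a dual scheme is exact for all data, then every barrier for $\mathcal C$ has parameter at least $R=(r-1)(r-2)/2$.*

*Proof* We construct a chain of faces, using only instances with $c=0$. For $X\succeq0$ define the affine map
$$\operatorname{ev}_X(\xi)=\bigl(\langle X,x_i(\xi)\rangle+\tau_i(\xi)\bigr)_{i=1}^k.$$
The problem $\sup\{y:yX\succeq0\}$ is unbounded, so its dual is infeasible. Thus
$$\operatorname{ev}_X(\xi)\ne0\quad\text{whenever }\xi\in\mathcal C\text{ and all }\sigma_i(\xi)=0.\tag{4.3}$$

*The instances.* Put $d=r-1$. For $t=(t_{ja})_{1\le j<a<r}\in\mathbb R^R$, let
$$w_j=e_j+\sum_{j<a<r}t_{ja}e_a,\qquad N_j(t)=\{w_1,\dots,w_j\}^\perp\subset\mathbb R^r.$$
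Let $\Theta$ be the manifold of tuples $(t,B_1,\dots,B_d)$ in which the symmetric form $B_l$ agrees with $w_lw_l^T$ on $N_{l-1}(t)$. Each tuple defines the problem
$$\sup\{-\langle B_d,X\rangle:\ X\succeq0,\ \langle B_l,X\rangle=0\text{ for }l<d\}.$$
The equations successively force $\operatorname{range}X\subset N_l(t)$, so the value is zero. The dual therefore has a feasible point $\xi$. Feasibility means that all $\sigma_i(\xi)=0$ and
$$(x_i(\xi),\tau_i(\xi))=\sum_l\lambda_{il}\,(B_l,\delta_{ld})$$
for some matrix $\lambda$, where $\delta_{ld}$ is the Kronecker symbol. Denote the columns of $\lambda$ by $\lambda_l$.

Select the pair $(\xi,\lambda)$ of least norm. Its norm is lower semicontinuous on $\Theta$, and hence continuous at the points of a residual set. By closedness and uniqueness, the selection itself is continuous at those points.

*A subfamily.* Fix $t$ and $j<d$. Let $f_j,\dots,f_r$ be the basis of $N_{j-1}(t)$ with $f_a\in e_a+\operatorname{span}(e_1,\dots,e_{j-1})$. Put $g_j=f_j$, $g_r=e_r$, and $g_a=f_a-t_{ja}f_j$ for $j<a<r$. Then $g_{j+1},\dots,g_r$ is a basis of $N_j(t)$. With $x\circ y=xy^T+yx^T$ and parameters $\zeta_{ja}\in N_{j-1}(t)$, define
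$$X_{ja}=g_ag_a^T+g_j\circ g_{a+1}+e_r\circ\zeta_{ja}\quad(j\le a<r),$$
$$X_{jr}=\sum_{a\ge j}g_ag_a^T+e_r\circ\zeta_{jr}.$$
We seek a point $(t+s,B)\in\Theta$ satisfying
$$\langle B_l,X_{ja}\rangle=-\delta_{ld}\delta_{ar}\qquad(j<l,\ j\le a\le r).\tag{4.4}$$

For each $l$ this is a square linear system. At $s=\zeta=0$ it is nonsingular, since its $j$th group of equations determines $B_l$ on $N_{j-1}$ from its restriction to $N_j$. So it has a smooth solution $\Theta(t,\zeta,s)$ near $(\mathbf 1,0,0)$, where $\mathbf 1$ is the all-ones vector.

At that point, $B_l(e_r,\cdot)$ vanishes on $N_{l-1}$. For $l\ge2$ it does not vanish on $N_{l-2}$, because the equation with $(j,a)=(l-1,r-1)$ reads $1+2B_l(g_{l-1},e_r)=0$. The functionals $B_l(e_r,\cdot)$ with $l>j$ are therefore independent on $N_{j-1}$.

It follows that, for $s=0$, system (4.4) can be solved smoothly for small $\zeta$ in terms of any nearby $(t,B)\in\Theta$. Hence $(t,\zeta)\mapsto\Theta(t,\zeta,s)$ is a submersion near $(\mathbf 1,0)$ for all $s$ in a small cube about zero. By Baire's theorem, we can fix $(t,\zeta)$ so that the selection is continuous at $\Theta(t,\zeta,s)$ for every rational $s$ in that cube. Write $\xi(s),\lambda(s)$ for the selected pair.

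*The chain.* Order the coordinates $s_{ja}$ by increasing $j$ and, for equal $j$, by decreasing $a$. Let $V_p$ consist of the rational points of the cube whose first $p$ coordinates vanish. Let $\mathcal F_p$ be the smallest face of $\mathcal C$ containing $\xi(V_p)$. By Lemma 2.1, it suffices to show that $\mathcal F_{p-1}\ne\mathcal F_p$ for $p=1,\dots,R$.

Suppose that $\mathcal F_{p-1}=\mathcal F_p$, and let $s_{ja}$ be the $p$th coordinate. Given $\rho>0$, choose $\rho_{a+1},\dots,\rho_r$ successively so large that
$$X=X_{jr}+\rho X_{ja}+\sum_{a<m<r}\rho_mX_{jm}+\rho_re_re_r^T\succeq0.$$
This is possible because, in the basis $g_j,\dots,g_r$, the block ending at index $a$ is positive definite. Each $\rho_m$ enlarges the next diagonal entry without changing the preceding block.

For $s\in V_{p-1}$, the definition of $\Theta$ and (4.4) give $\langle B_l,X\rangle+\delta_{ld}=0$ for all $l\ne j$. Evaluating the remaining term gives
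$$\operatorname{ev}_X(\xi(s))=\Bigl(1+\sum_ms_{jm}^2+\rho s_{ja}^2\Bigr)\lambda_j(s).\tag{4.5}$$

Choose a finite convex combination $\bar\xi$ of points of $\xi(V_p)$ that lies in $\operatorname{ri}\mathcal F_p$. By (4.5), $\operatorname{ev}_X(\bar\xi)$ is independent of $\rho$. By continuity of the selection, it lies in the span of $\lambda_j(V_{p-1}\setminus V_p)$.

Using (4.5) again, we find finitely many fixed points $s^m\in V_{p-1}\setminus V_p$ such that
$$\operatorname{ev}_X(\bar\xi)=\sum_m\varepsilon_m\operatorname{ev}_X(\xi(s^m)),\qquad\varepsilon_m=O(1/\rho).$$
The point
$$\frac{\bar\xi-\sum_m\varepsilon_m\xi(s^m)}{1-\sum_m\varepsilon_m}$$
lies in the affine hull of $\mathcal F_p$ and tends to $\bar\xi$. For large $\rho$ it belongs to $\mathcal C$. Both $\operatorname{ev}_X$ and all the $\sigma_i$ vanish there, contradicting (4.3). □

## 5 Special cases

### 5.1 Hyperbolic optimization

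A hyperbolicity cone of a polynomial $p$ of degree $d$ is semialgebraic and has the $d$-barrier $-\log p$ [5]. It is amenable, and hence nice [10]. Theorem 4.2 therefore applies.

**Corollary 5.1** *Optimization over a proper hyperbolicity cone of degree $d$ has an exact dual of the form* (ED) *with complexity at most $123d^4$, regardless of the number of variables.*

Hyperbolicity on the dual side gives more. Let $\mu_i$ be the eigenvalues of $h$ with respect to $u$. The second and third derivatives of $-\log p$ are $\sum\mu_i^2$ and $-2\sum\mu_i^3$. If $u\pm h$ lie in the cone, then $|\mu_i|\le1$. So this barrier is $2$-regular, whatever the degree of $p$.

**Corollary 5.2** *Let $\mathcal K$ be proper and nice, with complexity at most $\vartheta$. If $\mathcal K^*$ is a hyperbolicity cone of any degree, then* (P) *has an exact dual of the form* (ED) *with complexity at most $49\vartheta^2+2\vartheta$.*

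The semidefinite cone of order $r$ belongs to this class and has $\vartheta=r$. By Theorem 4.3, the worst-case complexity of the best exact dual scheme for the class is $\Theta(\vartheta^2)$.

### 5.2 Homogeneous cones

For homogeneous cones an explicit lift is available. More generally, suppose that $\mathcal K^*=\{u:M(u)\succeq0\}$, where $M$ is linear and positive definite on the interior. Then $\mathcal K$ is the image of the semidefinite cone under the adjoint of $M$.

Consequently, $v\in\tan(u)$ if and only if $M(v)$ is tangent to the semidefinite cone at $M(u)$. As in [18], this means that $M(v)=Z+Z^T$ for some $Z$ with $\operatorname{range}Z\subset\operatorname{range}M(u)$. We obtain a tangent lift by adding this equation to
$$\operatorname{cl}\{(u,Z,t):u\in\operatorname{int}\mathcal K^*,\ t\ge\operatorname{tr}(Z^TM(u)^{-1}Z)\}.$$
Here $M''=0$, so the formulas preceding (4.2) give Lemma 4.1 with $\beta=1$. The lift has complexity at most $\vartheta+1$, independently of the order of $M$.

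A homogeneous cone of rank $r$ is nice [16], its dual is spectrahedral [3], and its complexity is $r$ [6]. The bound $r+L(r+1)$ of Pólik and Terlaky thus holds, with an explicit dual, for all homogeneous cones.

## 6 Conclusions and further questions

For proper, nice, semialgebraic cones, the barrier parameter needed for exact duality is bounded by a polynomial in the parameter of the original cone. No group action or matrix representation is required. Within dual schemes, that polynomial must be at least quadratic.

Three questions remain. First, the general exponent lies between $2$ and $4$. It would be $2$ if every proper semialgebraic cone had a $\gamma$-regular barrier with an absolute constant $\gamma$, however large the parameter of that barrier.

Second, Theorem 3.1 gives no degree bounds. Outside cases such as §5.2, we therefore have no estimate for the cost of evaluating the new barrier, and the cone $\mathcal S$ need not be semialgebraic. The results concern the barrier parameter and do not give an efficient algorithm for degenerate problems.

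Third, Theorem 4.1 does not require niceness, but Proposition 2.1 does. We do not know whether a dimension-free exact dual exists for every semialgebraic cone.
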